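# The Exact Value of Pre-training Data: A Pinsker Theorem for PCA Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are commonly used to pre-train an encoder, on top of which a linear head is fitted. We determine how much any learner can gain from such data in Gaussian linear regression with unknown covariance eigenvectors. The task lies in an ellipsoid whose radii are bounded and decrease regularly with the eigenvalues. The dimension, the eigenvalues and the number of unlabeled samples are otherwise arbitrary. We give a variational formula and prove that it equals the minimax excess risk up to a factor $1+o(1)$ whenever it tends to zero more slowly than $1/n$, where $n$ is the number of labels. A combination of PCA encoders with least-squares heads, tuned on the data alone, comes arbitrarily close to this constant. The formula shows that pre-training has no first-order value when the whole spectrum decays quickly. For slowly decaying power laws and smooth tasks, it gives the exact sample size beyond which more pre-training data stop helping.

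## 1 Introduction

Pre-training raises two basic questions. How much is an additional unlabeled sample worth, and does a frozen encoder with a linear head extract all of that value? Anonymous (n.d.) proposed a tractable model for such questions: a PCA encoder followed by linear regression. That paper argues that the eigenvalues of the data decide whether pre-training helps. It leaves open how misaligned eigenvectors affect the final risk.

A risk formula for one estimator would settle only part of the matter, since another method might use the same data better. We therefore study the minimax risk over all learners, including nonlinear ones that use the labels to refine their representation. We compute it with its exact constant, because a rate cannot tell whether doubling the unlabeled sample lowers the risk.

Our results concern Gaussian data and ellipsoids of tasks with bounded, regular radii (Assumption 1). The exact results cover the range where the risk vanishes more slowly than $1/n$. Our contributions are:

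- We find the **exact minimax risk** as a function of the spectrum and both sample sizes. It is Pinsker's formula with one change: signal can leak between eigendirections, subject to explicit capacities. No eigenvalue gap, decay rate or bound on the dimension is assumed.
- We show that **PCA encoders with linear heads attain it** to any prescribed accuracy, without knowing the spectrum, the ellipsoid or the noise level.
- We give a **finite-sample bound** on the prediction error caused by misaligned eigenvectors.
- We work out **when pre-training helps** for fast spectral decay, for a latent variable model, and for slow power laws.

## 2 Related work

**PCA-regression.** Xu & Hsu (2019) analyze regression on known principal components. Hucker & Wahl (2023) and Green & Romanov (2024) treat components estimated from the labeled inputs. Kim et al. (2026) show that this estimator dominates all monotone spectral filters up to constants, and Zhao (2026) corrects a bias that it incurs from a heavy spectral tail. These works do not give lower bounds against all learners.

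**Analysis of pre-training.** Njaradi et al. (2026) obtain the limiting risk of a linear probe on pre-trained components under a rank-one spike. Tinati & Tu (2026) derive asymptotics for two-stage M-estimators. Both evaluate given procedures, whereas we optimize over procedures and allow general spectra.

**Sharp minimax constants.** The exact risk over ellipsoids goes back to Pinsker (1980). Goldenshluger & Tsybakov (2003) obtain it for prediction with isotropic features in a known basis. Meister (2011) shows that the sharp constant of functional linear regression survives an unknown design with polynomially decaying eigenvalues. In our setting the unknown eigenvectors can change both the constant and the rate.

**Techniques.** The closest precursor of our lower bound is Wahl (2021). He bounds the error of subspace estimation, up to a constant, by integrating by parts along rotations, and obtains an optimization problem with similar capacity constraints. The overlap $1-h$ that appears below is familiar from spiked models (Baik et al., 2005; Paul, 2007; Benaych-Georges & Nadakuditi, 2011). Sums over self-avoiding walks are a known way to estimate spikes (Ding et al., 2020). We use them both as approximate eigenvectors and as certificates for the lower bound.

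## 3 Problem formulation

**Data generator.** Let $s_1\ge\dots\ge s_m>0$ and $S=\operatorname{diag}(s)$. A sample is

$$x=OS^{1/2}z,\qquad y=\theta^\top z+\varepsilon,\qquad z\sim\mathcal N(0,I_m),\quad \varepsilon\sim\mathcal N(0,1),$$

where $z$ and $\varepsilon$ are independent and $O$ is an unknown orthogonal matrix. Unit noise variance is a normalization. We observe $n$ labeled and $n_p\ge0$ unlabeled independent samples, and write $N=n+n_p$.

For radii $r_1\ge\dots\ge r_m\ge0$, the task lies in $\Theta=\{\theta:\sum_i\theta_i^2/r_i\le1\}$, with $\theta_i=0$ if $r_i=0$. The excess risk at a fresh input $x_0$, and its minimax value, are

$$\mathcal R(\hat y)=\mathbb E(\hat y(x_0)-\theta^\top z_0)^2,\qquad \mathcal R^*=\inf_{\hat y}\ \sup_{O,\ \theta\in\Theta}\mathcal R(\hat y).$$

The infimum is over all learners, which may know $s$ and $r$. We let $n\to\infty$ and allow $m,s,r,n_p$ to depend on $n$. Set $s_{m+1}=r_{m+1}=0$.

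**Assumption 1.** There are a constant $\Lambda\ge2$ and a sequence $\gamma_n\to0$ such that $r_1\le\Lambda$ and

$$r_j\ge(s_j/s_i)^\Lambda r_i\qquad\text{whenever } i<j\text{ and }s_j\ge\gamma_ns_i .$$

This covers every source condition $r_i=Bs_i^\nu$, with fixed $B,\nu>0$, on every spectrum with $s_1\le1$. It also covers tasks supported on latent directions whose eigenvalues dominate the rest by a diverging factor.

**Model.** A PCA encoder of width $l$ projects onto the $l$ leading eigenvectors of a sample second-moment matrix. Let $\hat y_l$ be the least-squares head fitted on a separate labeled sample. For weights $t\in[0,1]^m$, with $t_{m+1}=0$, put $\hat y_t=\sum_l(t_l-t_{l+1})\hat y_l$. Write $\operatorname{wd}(t)$ for the last index with $t_j>0$, or zero if there is none.

For an integer $q\ge2$, define the learner $\hat y^{(q)}$ as follows.

1. Form folds $0,\dots,q$ of $n_0=\lfloor n/(q+1)\rfloor$ labeled samples each.
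2. For $b=1,\dots,q$, pre-train the encoder on all inputs outside folds $0$ and $b$, and fit the heads on fold $b$. Average $\hat y_t$ over $b$.
3. Consider all $t$ with values in $\{0,1/q,\dots,1\}$, at most $q$ jumps, and $\operatorname{wd}(t)\le n_0/2$. Select the one that minimizes the residual sum of squares on fold $0$ multiplied by $1+\sqrt{\operatorname{wd}(t)}/n_0$.

## 4 Analyzing the minimax risk

### 4.1 The exact formula

Define the capacities

$$c_{ij}=\frac{s_j^2}{N(s_i-s_j)^2},$$

with $c_{ij}=\infty$ if $s_i=s_j$. Let $\mathcal F_i$ be the set of probability vectors $\pi$ on $\{1,\dots,m\}$ with $\pi_j\le c_{ij}$ for all $j$. Put

$$\Psi=\min_{t\in[0,1]^m}\Big\{\frac1n\sum_jt_j^2+\max_i\ r_i\max_{\pi\in\mathcal F_i}\sum_j\pi_j(1-t_j)^2\Big\}.\tag{1}$$

**Theorem 1.** *Under Assumption 1, suppose that $\Psi\to0$ and $n\Psi\to\infty$. Then*

$$\frac{\mathcal R^*}{\Psi}\to1\qquad\text{and}\qquad\lim_{q\to\infty}\ \limsup_{n\to\infty}\ \sup_{O,\ \theta\in\Theta}\frac{\mathcal R(\hat y^{(q)})}{\Psi}=1 .$$

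The proof is in Appendices D and E. In (1), the learner gives weight $t_j$ to the $j$th sample component and pays its variance. Nature then places the signal on a population direction $i$ and spreads it over the sample components, within the capacities. Unlabeled data enter only by shrinking those capacities. Forbidding all spreading gives Pinsker's value

$$\Psi_\infty=\min_t\Big\{\frac1n\sum_jt_j^2+\max_ir_i(1-t_i)^2\Big\}\le\Psi .$$

### 4.2 An explicit form

Define the leakage of direction $i$ past width $l$ by

$$h_i(l)=\min\Big\{1,\sum_{j>l}c_{ij}\Big\}.$$

It equals one for $i>l$.

**Lemma 1.** *In the setting of Theorem 1, fix a small $\eta>0$ with $1/\eta$ an integer. Let $D=\min\{m,\lceil3n\Psi/\eta^2\rceil\}$ and $h_i=h_i(D)$. Define*

$$\Psi_D=\min_{t\in[0,1]^m}\Big\{\frac1n\sum_it_i^2+\max_ir_i\big[h_i+(1-h_i)(1-t_i)^2\big]\Big\}.$$

*Then $\Psi_D=(1+O(\eta)+o(1))\Psi$, where the constant in $O(\eta)$ depends only on $\Lambda$.*

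The proof is in Appendix C. A fraction $h_i$ of the signal in direction $i$ is lost, and the remainder is subject to the usual trade-off between bias and variance. Computing $\Psi_D$ is a one-dimensional problem. If the maximum is to be at most $\rho\ge\max_ir_ih_i$, the best weights are

$$t_i=1-\sqrt{\frac{\rho/r_i-h_i}{1-h_i}}\quad\text{if }r_i>\rho,\qquad t_i=0\quad\text{otherwise}.\tag{2}$$

### 4.3 The cost of misaligned eigenvectors

The linear functions of a width-$l$ code have the form $v^\top z$, with $v$ in an $l$-dimensional subspace of $\mathbb R^m$. Let $P_l$ be the orthogonal projector onto that subspace.

**Lemma 2.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. For every spectrum, if the encoder is pre-trained on $N$ inputs, $i\le l\le N/C$ and $s_{l+1}\le(1-\delta)s_i$, then*

$$\mathbb E|(I-P_l)e_i|^2\le(1+\delta)\,h_i(l)+\frac CN\Big(1+l\,\frac{s_{l+1}^2}{s_i^2}\Big).$$

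The proof is in Appendix B. A head fitted on $n>l+1$ fresh labels has excess risk exactly $b+(1+b)l/(n-l-1)$, where $b=\sum_i\theta_i^2\,\mathbb E|(I-P_l)e_i|^2$. Lemma 2 therefore bounds the error left open by Anonymous (n.d.). It involves the squares of the discarded eigenvalues and places no restriction on their sum.

## 5 When pre-training helps

The proofs for this section are in Appendix F. We write $a\sim b$ for $a/b\to1$.

**Corollary 1 (fast decay).** *In the setting of Theorem 1, suppose that $\sum_{j\ge l}s_j^2\le Cls_l^2$ for all $l$, with $C$ fixed. Then $\mathcal R^*\sim\Psi_\infty$, whatever the value of $n_p$.*

The condition holds for exponential decay and for $s_j=j^{-\alpha}$ with $\alpha>1/2$. For these spectra, unlabeled data do not even improve the constant.

**Corollary 2 (latent variable data).** *Let $s_j=1$ for $j>d$ and $s_d\to\infty$. Let $r_i=B>0$ be fixed for $i\le d$, and let $r_i=0$ otherwise. Then*

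$$\mathcal R^*\sim\frac dn+\frac{B(m-d)}{(n+n_p)\,s_d^2},$$

*provided that the right side tends to zero and $n$ times it tends to infinity.*

Pre-training can thus lower the order of the risk when $s_d^2\ll(m-d)/d$. This includes spectra made of two flat blocks.

**Corollary 3 (a critical pre-training size).** *Let $s_j=j^{-\alpha}$ and $r_j=s_j^\nu$, with fixed $0<\alpha<1/2$ and $\nu>2$. Put $V=\sum_{j\le m}s_j^2$, and suppose that $m\ge n$ and $V/N\to0$. Let $\rho_n$ minimize*

$$\mathcal P(\rho)=\rho+\frac1n\sum_j\big(1-\sqrt{\rho/r_j}\big)_+^2 .$$

*Then $\mathcal R^*\sim\mathcal P(\max\{\rho_n,V/N\})$. In particular, $\mathcal R^*\sim\Psi_\infty$ if and only if $\liminf N\rho_n/V\ge1$.*

Here the optimal risk falls with $N$ until $N=V/\rho_n$, and is constant to first order afterwards.

## 6 Conclusion

**Limitations.** We assume Gaussian data, a linear response and Assumption 1. Theorem 1 excludes risks of order $1/n$. It also excludes risks bounded away from zero, which are typical of proportional asymptotics with a well-conditioned covariance. The adaptive learner searches over many weight vectors, and we have not optimized its running time.

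**Pre-training.** Within this scope, formula (1) gives the value of unlabeled data for every spectrum. That value is governed by the leakage $h_i$ into the many weak directions that the labels cannot resolve. No other use of the same data, including a representation trained with the labels, improves on combinations of PCA encoders and linear heads in first-order worst-case risk.

## References

Anonymous. No double descent in PCA: Training and pre-training in high dimensions. Manuscript, n.d.

J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.

J. Ding, S. Hopkins, D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *NeurIPS*, 2020.

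A. Goldenshluger, A. Tsybakov. Optimal prediction for linear regression with infinitely many parameters. *J. Multivariate Anal.* 84, 2003.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676, 2024.

L. Hucker, M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959, 2023.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 2011.

V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

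D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 2007.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

M. Tinati, S. Tu. On the asymptotics of self-supervised pre-training: Two-stage M-estimation and representation symmetry. arXiv:2603.27631, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

J. Xu, D. Hsu. On the number of variables to use in principal component regression. *NeurIPS*, 2019.

P. Zhao. De-floored principal component regression: When rank selection alone is insufficient for prediction. arXiv:2607.16638, 2026.

# Appendix

**Notation.** The rows of the $N\times m$ standard Gaussian matrix $Z$ are the latent vectors. From now on, $z_j\in\mathbb R^N$ denotes its $j$th **column**. The Gram matrix of the inputs is $K=ZSZ^\top$, and $\Pi_l$ projects onto its $l$ leading eigenvectors. Thus $P_l$ projects onto $SZ^\top\operatorname{range}(\Pi_l)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

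## A Self-avoiding words

Let $F_j=(z_jz_j^\top-I)/N$. A *word* $\alpha=(j_1,\dots,j_p)$ is a sequence of distinct indices. Given weights $w_j$ with $h=\sum_jw_j^2/N\le1$, put

$$F_\alpha=(w_{j_1}F_{j_1})\cdots(w_{j_p}F_{j_p}),\qquad F_\emptyset=I .$$

**Lemma 3.** *(a) Words of different lengths are orthogonal in $L^2$. If $|b_\alpha|\le1$, then*

$$\mathbb E\Big\|\sum_{|\alpha|=p}b_\alpha F_\alpha\Big\|_F^2\le(N+C_p)h^p .$$

*(b) Let $w_j=\varrho_j/(1-\varrho_j)$ with $0<\varrho_j\le1-\delta$, and let $h\le1-\delta$. For $L\ge1$ define*

$$M=\sum_j\varrho_jF_j,\quad g=\frac1N\sum_j\varrho_jw_j,\quad\Gamma=\sum_{|\alpha|\le L}F_\alpha,\quad\Delta=(1+g-M)\Gamma-I .$$

*Then, with $C=C(\delta,L)$,*

$$\mathbb E\|\Delta\|_F^2\le4Nh^{L+1}+Ch,\qquad\mathbb E(\operatorname{tr}\Gamma-N)^2\le C,\qquad\mathbb E|z_j^\top\Gamma|^2\le\frac{(1+w_j)^2(N+C\sqrt N)}{1-h}.$$

*Proof.* For a fixed matrix $B$, Gaussian moments give $\mathbb EF_j=0$ and

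$$\mathbb EF_jBF_j=\frac{(\operatorname{tr}B)I+B^\top}{N^2},\qquad\mathbb E(\operat{tr}BF_j)^2\le\frac{2\|B\|_F^2}{N^2},$$

$$N^2\,\mathbb E\|F_jBF_j\|_F^2+N\,\mathbb E|z_j^\top BF_j|^2\le C\big((\operatorname{tr}B)^2+\|B\|_F^2\big).\tag{3}$$

In particular, multiplication by an independent $F_j$ multiplies $\mathbb E\|\cdot\|_F^2$ by $(N+1)/N^2$. Put $h_\alpha=\prod_{j\in\alpha}(w_j^2/N)$, so that $\sum_{|\alpha|=p}h_\alpha\le h^p$. For nonempty words we get $\mathbb E\|F_\alpha\|_F^2\le CNh_\alpha$ and $\mathbb E(\operatorname{tr}F_\alpha)^2\le Ch_\alpha$.

(a) Words with different letter sets are orthogonal. If $\alpha,\beta$ order the same set, each letter occurs twice in $\operatorname{tr}F_\alpha^\top F_\beta$. Only the covariance of $F_j$ matters, and it is that of a scaled GOE matrix. Wick's formula gives the expectation $(N\mathbf 1_{\alpha=\beta}+O_p(1))h_\alpha$, because the pairing is noncrossing only for $\alpha=\beta$. Summing proves (a).

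(b) Call a term *degenerate* if it depends only on the letters of a word and has mean zero in each of them. Degenerate terms with different letter sets are orthogonal. For words of bounded length, the second moment of their sum is therefore at most $C$ times the sum of their second moments. This gives the trace bound.

Expand $M\Gamma=\sum_{j,\alpha}\varrho_jF_jF_\alpha$ according to the position of $j$ in $\alpha$.

- If $j\notin\alpha$, the term is $(1-\varrho_j)F_{j\alpha}$.
- If $\alpha=j\beta$, write $F_j^2=F_j+I/N+R_j$, where $R_j=((|z_j|^2-N-2)z_jz_j^\top+I)/N^2$. Then $\mathbb ER_j=I/N^2$ and $\mathbb E\|R_j\|_F^2\le C/N$. The term is $\varrho_jF_{j\beta}+(\varrho_jw_j/N)F_\beta+\varrho_jw_jR_jF_\beta$.
- If $\alpha=\beta j\gamma$ with $\beta\ne\emptyset$, the term is $\varrho_jw_jF_jF_\beta F_jF_\gamma$.

Collecting terms gives

$$M\Gamma=\Gamma-I+g\sum_{|\beta|<L}F_\beta+\sum_{|\alpha|=L+1}(1-\varrho_{j_1})F_\alpha+\mathrm{Err}.$$

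The error contains the $R_j$ terms and the terms of the third kind. Center these in $z_j$. The centered terms are degenerate, with second moments at most $Ch_\alpha$ by (3).

Their means, summed over $j$, are multiples of $F_\beta$ and of $((\operatorname{tr}F_\beta)I+F_\beta^\top)F_\gamma$, with coefficients at most $h/N$. Finally, including the letters $j\in\beta$ in $g$ produces multiples of nonempty words $F_\beta$, with coefficients at most $C/N$.

Hence $\mathbb E\|\mathrm{Err}\|_F^2\le Ch$. Since $g\le h$, part (a) gives the bound on $\Delta$.

For the last bound, words without $j$ contribute at most $((N+C)/(1-h))^{1/2}$ to the $L^2$ norm of $z_j^\top\Gamma$. Words starting with $j$ contribute at most $w_j$ times a bound of this form, because $z_j^\top F_j=N^{-1}(|z_j|^2-1)z_j^\top$. The other words contribute $O(1)$, by (3) and orthogonality in the remaining letters. ∎

## B Proofs for the encoder

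We prove Lemma 2 together with three further estimates.

**Lemma 4.** *In the setting of Lemma 2, let $h=h_i(l)$ and $\Pi^\perp=I-\Pi_l$.*

*(a) The quantity $N^{-1}\mathbb E|\Pi^\perp z_i|^2$ obeys the bound of Lemma 2.*

*If also $h\le1-\delta$, the following hold uniformly as $l/N\to0$.*

*(b) There is a symmetric matrix $U$, depending only on the columns $j>l$, such that*

$$\|U\|\le C,\qquad\mathbb E(\|U\|_F^2/N-h)_+^2=o(1),\qquad\mathbb E|\Pi^\perp(z_i-Uz_i)|^2=o(N).$$

*(c) If $s_{l'}\ge(1+\delta)s_i$, then $\mathbb E|P_{l'}e_i|^2=o(1)$.*

*Proof of Lemmas 2 and 4.* It suffices to treat $h\le1-\delta$. Indeed, apply that case with $\delta/2$, and use the trivial bound one when $h>1-\delta/2$. Constants $c,C$ depend on $\delta$, and $C_L$ depends also on $L$.

**Step 1: a good event.** Use Lemma 3 with letters $j>l$ and $\varrho_j=s_j/s_i$. Its $h$ is then $h_i(l)$. Put $b^2=(s_{l+1}/s_i)^2+h$. Subscripts $H$ and $T$ refer to the columns $j\le l$ and $j>l$. Write

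$$\tilde K=\frac{K-(\sum_{j>l}s_j)I}{Ns_i}=K_H+M,\qquad K_H=\frac{Z_HS_HZ_H^\top}{Ns_i},\qquad\varphi(\lambda)=\lambda+\frac1N\sum_{j>l}\frac{\varrho_j^2}{\lambda-\varrho_j}.$$

The Gaussian comparison inequality (Gordon, 1985) gives, for a compact set $\mathcal V$,

$$\mathbb P\big(\max_{v\in\mathcal V}|Z_Tv|>a\big)\le2\,\mathbb P\big(\max_{v\in\mathcal V}(|\xi||v|+\xi'^\top v)>a\big),$$

where $\xi\in\mathbb R^N$ and $\xi'\in\mathbb R^{m-l}$ are independent standard Gaussian vectors. Take $\mathcal V=\{v:\sum_jv_j^2/\varrho_j\le1\}$. For $\lambda>\max_j\varrho_j$, Cauchy–Schwarz gives

$$(|\xi||v|+\xi'^\top v)^2\le\lambda|\xi|^2+\sum_j\frac{\lambda\varrho_j}{\lambda-\varrho_j}\xi_j'^2 .$$

By Bernstein's inequality, for fixed $a>0$ and fixed $\lambda\ge\max_j\varrho_j+c$,

$$\mathbb P\big(\lambda_{\max}(M)>\varphi(\lambda)+a\big)\le Ce^{-c_aN}.\tag{4}$$

We have $\varphi(1)=1+g$, and $\varphi'\ge\delta/2$ on $[1-\delta^2/8,\infty)$. Combine (4) with the standard net bounds for Gaussian matrices (Vershynin, 2018). With probability at least $1-Ce^{-cN}$,

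$$M\preceq(1+g-c)I,\qquad\|M\|\le Cb,\qquad\|Z_T\operatorname{diag}(\varrho)\|\le Cb\sqrt N,$$

and all singular values of $Z_H$ lie in $[\sqrt N/2,2\sqrt N]$. Let $[\![\cdot]\!]$ denote the $L^2$ norm restricted to this event. The complement contributes $O(1/N)$ to Lemma 2 and to part (a).

By interlacing, the eigenvalues of $\tilde K$ on the range of $\Pi^\perp$ lie between the extreme eigenvalues of $M$. On that range, therefore, $1+g-\tilde K\succeq cI$ and $\|\tilde K\|\le Cb$.

**Step 2: an approximate eigenvector.** Set

$$u=\Gamma z_i+d,\qquad d=Z_H(Z_H^\top Z_H)^{-1}(Ne_i-Z_H^\top\Gamma z_i).$$

Since $\Gamma$ is independent of $Z_H$, Lemma 3 gives $[\![d]\!]\le C_L\sqrt l$. By construction $Z_H^\top u=Ne_i$, so $K_Hu=z_i$. It follows that

$$(1+g-\tilde K)u=\Delta z_i+(1+g-M)d,\qquad(1+g)\Gamma z_i=\tilde Ku+\Delta z_i-Md .$$

Apply $\Pi^\perp$ to the first identity and then to the second. This gives

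$$b[\![d]\!]+b[\![\Pi^\perp u]\!]+[\![\Pi^\perp\Gamma z_i]\!]\le\sqrt N\,\kappa,\qquad\kappa:=Ch^{(L+1)/2}+C_Lb\sqrt{l/N}.\tag{5}$$

Lemma 3(a) also gives

$$N^{-1}\mathbb E\|I-(1-h)\Gamma\|_F^2\le h^2+(1-h)^2\sum_{p\ge1}h^p+C_L/N=h+C_L/N .\tag{6}$$

Thus $[\![\Pi^\perp z_i]\!]/\sqrt N\le\sqrt{h+C_L/N}+\kappa$. Choosing $L$ large and then $l/N$ small proves (a).

**Step 3: proof of Lemma 2.** Let $v=SZ^\top u/(Ns_i)$. Its head part is $e_i$. By the last bound in Lemma 3(b), and because $\varrho_j(1+w_j)=w_j$, its tail part satisfies

$$[\![v_T]\!]\le(1+C_L/\sqrt N)\sqrt{h/(1-h)}+C\kappa .$$

Hence $[\![e_i-(1-h)v]\!]\le(1+C_L/\sqrt N)\sqrt h+C\kappa$.

The vector $v$ differs from an element of $\operatorname{range}(P_l)$ by $v'=SZ^\top\Pi^\perp u/(Ns_i)$. Its two parts are

$$v'_T=\operatorname{diag}(\varrho)Z_T^\top\Pi^\perp u/N,\qquad v'_H=Z_H^+(\tilde K-M)\Pi^\perp u .$$

Both have norm at most $Cb|\Pi^\perp u|/\sqrt N$, so $[\![v']\!]\le C\kappa$. Lemma 2 follows as in Step 2.

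**Step 4: proof of (b).** On the good event, $R=(1+g-M)^{-1}$ satisfies $cI\preceq R\preceq CI$ and $\Gamma-R=R\Delta$. Let $U=\psi(M)$, where $\psi(a)=1-(1-h)/(1+g-a)$ on $[-C,1+g-c]$ and $\psi$ is continued by constants.

In (5) and (6), let $l/N\to0$ and then $L\to\infty$. This gives the last claim of (b), as well as $\mathbb E\|U\|_F^2/N\le h+o(1)$. The gradient of $\operatorname{tr}\psi(M)^2$ in $z_j$ has norm at most $C\varrho_j|z_j|/N$. By the Gaussian Poincaré inequality its variance is $O(1)$, which completes (b).

The same limit and the trace bound in Lemma 3 also give $\operatorname{tr}R/N\to1$ in probability.

**Step 5: proof of (c).** Put $K_1=M+z_iz_i^\top/N$. Applying (4) with column $i$ added to the tail gives $\lambda_{\max}(K_1)\le\varphi(1+\delta/2)+o_P(1)$.

Next let $\lambda=1+\delta$, and let $Z'$ consist of the first $l'$ columns. Steps 1 and 4, with $\lambda s_i$ in place of $s_i$, show that $R'=\lambda(\varphi(\lambda)-M)^{-1}$ is bounded above and below with probability tending to one, and that $\operatorname{tr}R'/N\to1$. Since $R'$ is independent of $Z'$ and $l'=o(N)$, we have $\|Z'^\top R'Z'/N-I\|=o_P(1)$.

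Now $\tilde K\succeq M+\lambda Z'Z'^\top/N$. For $u'=R'Z'a$, uniformly in $a$,

$$u'^\top(\tilde K-\varphi(\lambda))u'\ge\lambda\big(|Z'^\top R'Z'a|^2/N-a^\top Z'^\top R'Z'a\big)\ge-o_P(1)|u'|^2 .$$

So the $l'$th eigenvalue of $\tilde K$ is at least $\varphi(1+\delta)-o_P(1)$.

Add the same constant multiple of $I$ to $\tilde K$ and $K_1$, so that both are positive on the good event. There are then deterministic $a_1<a_2\le C$, with $a_2-a_1\ge c$, such that $\|K_1\|\le a_1$ and $\lambda_{l'}(\tilde K)\ge a_2$ with probability tending to one.

Let $J$ project onto the span of the columns $j\le l$, $j\ne i$. Then $\tilde K(I-J)=K_1(I-J)$, so every vector $v$ satisfies

$$|\Pi_{l'}v|\le|Jv|+|\Pi_{l'}\tilde K(I-J)v|/a_2\le2|Jv|+|\Pi_{l'}K_1v|/a_2 .$$

Iteration gives $|\Pi_{l'}z_i|\le2\sum_{p\ge0}|J(K_1/a_2)^pz_i|$. This is $O_P(\sqrt l)$, because $J$ is a uniformly random projector independent of $(K_1,z_i)$.

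Finally, let $v=SZ^\top u'$ for a unit vector $u'$ in the range of $\Pi_{l'}$. Then

$$|Z_Hv_H|\ge Ns_i\,u'^\top K_Hu'\ge Ns_i(a_2-a_1).$$

Hence $|v|\ge c\sqrt Ns_i$, whereas $|v_i|\le s_i|\Pi_{l'}z_i|$. Thus $|P_{l'}e_i|=o_P(1)$, and (c) follows by boundedness. ∎

## C The explicit form and the choice of weights

In Appendices C–E we fix $\eta$, $D$ and $h_i$ as in Lemma 1, and put $k=n\Psi$. Then $k\to\infty$ and $D=O(k)=o(n)$. Constants in $O(\eta)$ and $O(\eta^2)$ depend only on $\Lambda$. Other asymptotic statements are for fixed $\eta$.

Assumption 1 gives $r_i(s_j/s_i)^2\le\max\{\Lambda\gamma_n^2,\ \Lambda^{1-2/\Lambda}r_j^{2/\Lambda}\}$ for $i<j$. Hence

$$\max_{i<j}r_i(s_j/s_i)^2=o(1)\qquad\text{whenever }r_j=O(\Psi).\tag{7}$$

**An upper bound on $\Psi_D$.** We claim that $\Psi_D\le(1-\eta)^{-2}\Psi$. This is immediate if $D=m$, so assume $D<m$.

Let $t$ be optimal in (1), and let $\rho$ be the value of the maximum there. The set $B=\{j:t_j>\eta\}$ has at most $k/\eta^2\le D/3$ elements. If $i>|B|$, some $j\le i$ lies outside $B$, and so $r_i\le r_j\le\rho/(1-\eta)^2$.

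If $i\le|B|$, the interval $(i,D]$ contains at least $|B\cap(D,m]|$ indices outside $B$. Since $c_{ij}$ is nonincreasing in $j>i$, we get $\sum_{j>i,\,j\notin B}c_{ij}\ge h_i$. Some $\pi\in\mathcal F_i$ therefore places mass $h_i$ outside $B$ and the rest on $i$. This gives

$$r_i\big[h_i(1-\eta)^2+(1-h_i)(1-t_i)^2\big]\le\rho,$$

which proves the claim.

**Removing the directions near the cutoff.** Let $G=\{i\le D:s_{D+1}\le(1-\eta)s_i\}$, which is an initial segment. Define

$$\Psi_G=\min_t\Big\{\frac1n\sum_{i\in G}t_i^2+\max\Big(r_{D+1},\ \max_{i\in G}r_i\big[h_i+(1-h_i)(1-t_i)^2\big]\Big)\Big\}\le\Psi_D .$$

Let $t^\circ$ be the minimizer, and now let $\rho$ be the value of the outer maximum. Then $t^\circ$ is given by (2) on $G$, and we extend it by zero. By Assumption 1, $r_i\le(1+O(\eta))\rho$ for $i\notin G$.

**Rounding.** Fix $q\ge3\eta^{-3}$ and define weights $t$ as follows.

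- Set $t_j=1$ on the initial segment $j\le l_1$ where $r_j>\rho/\eta^2$.
- Set $t_j=0$ if $r_j\le\rho$ or $j\notin G$.
- Otherwise, evaluate (2) with $\rho/r_j$ rounded up and $h_j$ rounded down to multiples of $\eta^3$. Round the result down into $\{0,1/q,\dots,1-1/q\}$.

Both $\rho/r_j$ and $h_j$ are monotone, so $t$ has at most $q$ jumps. Moreover,

$$t_j\le\frac{t^\circ_j}{1-\eta},\qquad r_j\big[h_j+(1-h_j)(1-t_j)^2\big]\le(1+O(\eta))\rho\quad(j\in G).\tag{8}$$

**Lemma 5.** *Uniformly in $i$,*

$$r_i\sum_j\pi_j(1-t_j)^2\le(1+O(\eta))\rho+o(\Psi)$$

*in each of the following cases:*

*(i) $\pi\in\mathcal F_i$;*

*(ii) $\pi_j=\mathbb E|(P_j-P_{j-1})e_i|^2$ for $j\le D$, with the remaining mass beyond $D$, where the encoder uses between $(1-\eta)N$ and $N$ inputs.*

*Proof.* We may assume $r_i>(1+C_1\eta)\rho$ for a large constant $C_1=C_1(\Lambda)$. Then $h_i\le(1+C_1\eta)^{-1}$, and the window $W=\{j:|\log(s_j/s_i)|<\eta^2\}$ lies in $G$.

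For $j\in W$ we have $r_i\le(1+O(\eta))r_j$. The gap in the definition of $G$ also gives $h_i\le(1+O(\eta))h_j$. Put $a=\max_{j\in W}(1-t_j)^2$. By (8),

$$r_i[h_i+(1-h_i)a]\le(1+O(\eta))\rho .$$

The indices before $W$ carry mass $o(1)$. In case (i) this follows from $D=o(N)$, and in case (ii) from Lemma 4(c). Each such index has $r_i(1-t_j)^2\le r_j(1-t_j)^2\le2\rho$, so together they contribute $o(\Psi)$.

Let $l=\max(l_1,\max W)$. Indices after $W$ and up to $l$ have $t_j=1$ and contribute nothing. Let $H$ be the mass beyond $l$. Since $r_{l+1}\le\rho/\eta^2$, we may use (7). The capacities in case (i), or Lemma 2 in case (ii), give

$$r_iH\le(1+O(\eta))r_ih_i+\frac{Cr_i}N\Big(1+D\frac{s_{l+1}^2}{s_i^2}\Big)=(1+O(\eta))r_ih_i+o(\Psi).$$

The total is at most $r_i[H+(1-H)a]+o(\Psi)$, which proves the lemma. ∎

Case (i) and (8) give $\Psi\le(1+O(\eta))\Psi_G+o(\Psi)$. Together with the upper bound on $\Psi_D$, this yields

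$$(1-O(\eta)-o(1))\Psi\le\Psi_G\le\Psi_D\le(1+O(\eta))\Psi\tag{9}$$

and proves Lemma 1.

## D Proof of the upper bound

**Fixed weights.** Take the weights $t$ of Appendix C, which are candidates for $\hat y^{(q)}$ when $n$ is large. Identify a linear predictor with its coefficient vector in $z$.

On one fold, the width-$l$ head equals $P_l\theta+d_l+\nu_l$. Here $d_l$ comes from regressing the omitted signal and $\nu_l$ from regressing the label noise. Given the encoder, the omitted signal is Gaussian and independent of the code. With $\psi(l)=l/(n_0-l-1)$, the inverse Wishart mean gives

$$\mathbb E|d_l|^2=\psi(l)\,\mathbb E|(I-P_l)\theta|^2,\qquad\mathbb E\langle\nu_l,\nu_{l'}\rangle=\psi(\min(l,l')).$$

We bound the three parts of the error of $\hat y_t$.

The noise part has second moment $\sum_jt_j^2(\psi(j)-\psi(j-1))=(1+o(1))|t|^2/n_0$. Given all inputs, the noise parts of different folds are centered and independent. Their average therefore contributes $(1+1/q+o(1))|t|^2/n$.

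The bias part is $\theta-\sum_jt_j(P_j-P_{j-1})\theta$. Flipping the sign of a column of $Z$ preserves its law, so the expected squared norm is a diagonal quadratic form in $\theta$. By Lemma 5(ii), it is at most $(1+O(\eta))\rho+o(\Psi)$ on $\Theta$.

Every jump of $t$ occurs at some $l\ge l_1$, and $1-t_j\ge1/q$ for $j>l_1$. At a jump, $\mathbb E|(I-P_l)\theta|^2$ is thus at most $q^2$ times the expected squared bias. Since $\psi(D)\to0$, the $d_l$ contribute $o(\Psi)$.

By convexity, the last two bounds survive averaging over folds. Using (8) and (9), the averaged predictor has risk at most $(1+O(\eta)+o(1))\Psi$, uniformly over $O$ and $\Theta$.

**Selecting the weights.** Condition on everything outside fold $0$. For a candidate, let $e$ be its excess loss, $v=1+e$ its residual variance, and $p=\sqrt{\operatorname{wd}}/n_0\le1$ its penalty. A star marks the weights just analyzed.

Consider a candidate with $e\ge(1+\eta)(e_*+v_*p_*)$ and $e>0$. Let $(u,u_*)$ be the two jointly Gaussian residuals on one validation sample. The form $(1+p)u^2-(1+p_*)u_*^2$ has the law of $\lambda_+\xi_1^2-\lambda_-\xi_2^2$, with independent standard normal $\xi_1,\xi_2$ and

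$$a:=\lambda_+-\lambda_-\ge\eta e/2+pv_*,\qquad\lambda_+\lambda_-\le4\det\operatorname{Cov}(u,u_*)\le16v_*e .$$

Optimizing Chernoff's bound shows that this candidate is selected with probability at most

$$\Big(1+\frac{a^2}{4\lambda_+\lambda_-}\Big)^{-n_0/2}\le(1+ce/v_*)^{-n_0/4}(1+cp)^{-n_0/4},\qquad c=\eta^2/256 .$$

Multiplied by $e$, this is at most $4v_*(cn_0)^{-1}\exp(-c\sqrt{\operatorname{wd}}/8)$. There are $O_q((l+1)^q)$ candidates of width $l$, so these bounds are summable. The selected predictor therefore has conditional risk at most

$$(1+\eta)(e_*+v_*p_*)+C_{q,\eta}v_*/n_0 .$$

Since $p_*=O(\sqrt k/n)=o(\Psi)$ and $1/n=o(\Psi)$, we conclude that

$$\limsup_n\ \sup_{O,\theta}\mathcal R(\hat y^{(q)})/\Psi\le1+O(\eta)\qquad\text{for every }q\ge3\eta^{-3}.$$

## E Proof of the lower bound

We choose a prior and split the regression function along the eigenvectors of $K$. The part outside the leading eigenspace turns out to be unlearnable. It then cannot help to estimate the leading part, for which a Gaussian calculation applies.

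### E.1 The prior

Let $f(b)=b/(1+nb)=\min_t\{t^2/n+b(1-t)^2\}$. By the minimax theorem, there is a probability vector $(p_0,(p_i)_{i\in G})$ with

$$\Psi_G=p_0r_{D+1}+\sum_{i\in G}\big[p_ir_ih_i+f(p_ir_i(1-h_i))\big].$$

Put $J=\{1,\dots,D\}\setminus G$ and $p_i=0$ on $J$. For $i\le D$ define

$$a_i=(1-\eta)(p_ir_i+p_0r_{D+1}/D).$$

Then $\sum_ia_i/r_i\le1-\eta$, with the convention $0/0=0$. Moreover,

$$\sum_{j\in J}a_j+\sum_{i\in G}a_ih_i+\Phi\ge\Psi_G-O(\eta)\Psi,\qquad\Phi:=\sum_{i\in G}f(a_i(1-h_i)).\tag{10}$$

To see this, note that the factor $1-\eta$ costs at most a fraction $\eta$, by concavity. The added variance is nonzero only if $D<m$, and then $nr_{D+1}/D=O(\eta^2)$. At most $O(\eta)D$ indices have $np_ir_i(1-h_i)>\eta$. At every other index, the added variance enters with slope at least $1-O(\eta)$.

Call $i\in G$ *diffuse* if $a_i/r_i\le k^{-1/2}$. At most $\sqrt k$ indices in $G$ are not diffuse. Draw the coordinates of $\theta$ independently:

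- $\theta_i\sim\mathcal N(0,a_i)$ at diffuse indices;
- $\theta_i=\pm\sqrt{a_i}$ with a fair sign at the other indices $i\le D$;
- $\theta_i=0$ for $i>D$.

By Chebyshev's inequality, $\theta\in\Theta$ with probability $1-o(1)$. Our prior is this law conditioned on $\Theta$, together with an independent Haar matrix $O$. The conditioning affects only the diffuse coordinates. It preserves sign symmetry and gives $\mathbb E\theta_i^2=(1+o(1))a_i$ uniformly.

### E.2 Reduction to the Gram matrix

Append the test point as a row of $Z$, and put $\mu=Z\theta$. Since $O$ is Haar, the law of the input matrix given $Z$ depends only on $K$. The Bayes predictor is therefore a function of $K$ and the labels.

Now label $n+1$ of the $N+1$ rows. By exchangeability, every coordinate of $\mu$ has Bayes error at most that of the original test point. Replacing $(n,N)$ by $(n+1,N+1)$ changes $\Psi$ by a factor $1+O(1/n)$, so we make this replacement throughout the lower bound and keep the old names. It suffices to bound

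$$N^{-1}\operatorname{mmse}(\mu\mid K,y_{\mathcal L})$$

from below. Here $\operatorname{mmse}(\mu\mid\mathcal G)=\mathbb E|\mu-\mathbb E[\mu\mid\mathcal G]|^2$, $y=\mu+\varepsilon\in\mathbb R^N$, and $\mathcal L$ is a fixed set of $n$ rows.

We first separate the coordinates in $J$. Write $\mu=\mu^G+\mu^J$ and $\mathcal H=\sigma(Z,\theta_G,y_{\mathcal L})$.

For a fair sign observed in Gaussian noise at signal-to-noise ratio $\lambda$, the posterior mean has second moment $\mathbb E\tanh(\lambda+\sqrt\lambda\xi)\le\lambda$. Apply this to each $\theta_j$, $j\in J$, after revealing all other coordinates. We obtain

$$\mathbb E\big|\mathbb E[\mu^J\mid\mathcal H]\big|^2\le\mathbb E\Big[\|Z_J\|^2\sum_{j\in J}a_j^2|(z_j)_{\mathcal L}|^2\Big]\le CNn\sum_{j\in J}a_j^2=O(\eta^2)N\Psi .$$

The vector $\mu^J-\mathbb E[\mu^J\mid\mathcal H]$ is orthogonal to every $\mathcal H$-measurable vector. Consequently

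$$\frac{\operatorname{mmse}(\mu\mid K,y_{\mathcal L})}N\ge\sum_{j\in J}a_j-O(\eta^2)\Psi+\big(\sqrt{\mathcal M}-O(\eta)\sqrt\Psi\big)_+^2,\tag{11}$$

where $N\mathcal M$ is the Bayes error for $\mu^G$ when $Z_J$ and $\theta_J$ are also revealed.

Revealing these variables amounts to deleting the columns in $J$. From now on, $K$, $\mu$ and $y$ refer to this reduced problem. Its head is $G$ and its tail is $T=\{j>D\}$. Let $\Pi$ project onto the $|G|$ leading eigenvectors of $K$, and put $\mu^+=\Pi\mu$ and $\mu^-=\mu-\mu^+$.

### E.3 The leaked signal cannot be learned

Put $\chi=\max_{i\in G}r_i(s_{D+1}/s_i)^2$, which is $o(1)$ by (7). Let $\tau=(N/n)\sqrt{\chi+\Psi}$, so that $\tau D=o(N\Psi)$. Introduce an extra observation $u=\mu+\sqrt\tau\xi$, with independent $\xi\sim\mathcal N(0,I_N)$. Let $\mathcal G=\sigma(K,y,u)$, which includes all $N$ labels.

**Lemma 6.** *We have*

$$N^{-1}\operatorname{mmse}(\mu^-\mid\mathcal G)\ge\sum_{i\in G}a_ih_i-o(\Psi),\qquad\mathbb E\big|\mathbb E[\mu^-\mid\mathcal G]\big|^2=o(N\Psi).$$

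*Proof.* Reveal $\theta\in\Theta$, fix $\delta\in(0,1)$, and let $e$ be a coordinate vector of $\mathbb R^N$. We construct a random variable that is orthogonal to all functions of the data but correlated with $e^\top\mu$.

For $i\in G$, put $v_i=(1-\delta)h_i$. Choose $0\le\pi_{ij}\le c_{ij}$, for $j\in T$, with $\sum_j\pi_{ij}=v_i$. Let $w_{ij}=s_j/(s_i-s_j)$ and

$$E_{ij}=\frac{\pi_{ij}}{w_{ij}}(z_jz_j^\top-I).$$

For a word $\alpha$ in $T$, let $E_{i\alpha}$ be the corresponding product. Lemma 3(a) applies to these products with parameter $\sum_j\pi_{ij}^2/c_{ij}\le v_i$. By rotation invariance, applying any fixed linear combination of them to $e$ divides its second moment by $N$.

Choose $L$ with $(1-\delta)^{L-1}\le\delta$, and set

$$g_{ij}=\sum_{|\alpha|<L,\ j\notin\alpha}E_{i\alpha}e,\qquad b_{ij}=\pi_{ij}z_j^\top g_{ij}.$$

Consider the polynomial vector field

$$\dot z_i=\theta_i\sum_{j\in T}b_{ij}z_j\quad(i\in G),\qquad\dot z_j=-\sum_{i\in G}\theta_i\frac{s_i}{s_j}b_{ij}z_i\quad(j\in T).$$

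The contributions of each pair $(i,j)$ to $\dot K$ cancel, so $\dot K=0$. Put $\dot\mu=\sum_i\theta_i\dot z_i$, and extend the field by $\dot\varepsilon=-\dot\mu$ and $\dot\xi=-\dot\mu/\sqrt\tau$. It then preserves $K$, $y$ and $u$.

Let $Y$ be its Gaussian divergence, that is, its inner product with $(Z,\varepsilon,\xi)$ minus its ordinary divergence. Integration by parts gives $\mathbb E[Y\phi(K,y,u)]=0$ for every smooth compactly supported $\phi$. Hence $\mathbb E[Y\mid\mathcal G]=0$.

The vector $g_{ij}$ depends neither on $z_j$ nor on the head, and $s_i/s_j=1+1/w_{ij}$. Direct differentiation therefore gives

$$Y=\sum_{i\in G}\theta_iz_i^\top\zeta_i-\dot\mu^\top(\varepsilon+\xi/\sqrt\tau),\qquad\zeta_i=\sum_{j\in T}(\pi_{ij}I-E_{ij})g_{ij}.$$

Regrouping the words,

$$\zeta_i=v_ie-\sum_{1\le|\alpha|<L}\Big(1-v_i+\sum_{j\in\alpha}\pi_{ij}\Big)E_{i\alpha}e-\sum_{|\alpha|=L}E_{i\alpha}e .$$

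Since $\pi_{ij}\le1/(\eta^2N)$, Lemma 3(a) yields $\mathbb E\zeta_i=v_ie$ and

$$\mathbb E|\zeta_i|^2\le v_i^2+(1-v_i)^2\sum_{p\ge1}v_i^p+v_i^L+\frac{Cv_i}N\le(1+\delta+o(1))v_i .$$

Next, $\dot\mu=\sum_i\theta_i^2\sum_j(w_{ij}E_{ij}+\pi_{ij}I)g_{ij}$. By Lemma 3(a), the inner sum has $L^2$ norm at most $C((s_{D+1}/s_i)\sqrt{h_i}+h_i)$. On $\Theta$ we have

$$\sum_i\theta_i^2h_i\le\Psi_G,\qquad\sum_i\theta_i^2(s_{D+1}/s_i)^2\le\chi .$$

Cauchy–Schwarz gives $\mathbb E|\dot\mu|^2\le C(\chi+\Psi)\Psi$. The noise part of $Y$ thus has second moment $o(\Psi)$.

It follows that $\mathbb E[Ye^\top\mu]=\sum_i\theta_i^2v_i$ and $\mathbb EY^2\le(1+\delta)\sum_i\theta_i^2v_i+o(\Psi)$. Every square-integrable $\mathcal G$-measurable estimate $\hat\mu$ satisfies

$$\mathbb E(e^\top(\mu-\hat\mu))^2\ge2\,\mathbb E[Ye^\top\mu]-\mathbb EY^2\ge(1-\delta)^2\sum_i\theta_i^2h_i-o(\Psi).$$

Average over $\theta$ and $e$. Since $\delta$ is arbitrary,

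$$N^{-1}\operatorname{mmse}(\mu\mid\mathcal G)\ge\sum_ia_ih_i-o(\Psi).$$

The estimate $\Pi u$ of $\mu^+$ has error at most $\tau D=o(N\Psi)$. This proves the first claim.

On the other hand, sign symmetry, (7) and Lemma 4(a) with arbitrarily small $\delta$ give $\mathbb E|\mu^-|^2/N\le\sum_ia_ih_i+o(\Psi)$. Subtracting the first claim proves the second. ∎

### E.4 The retained signal

**Lemma 7.** $N^{-1}\operatorname{mmse}(\mu^+\mid K,y_{\mathcal L})\ge\Phi-O(\eta)\Psi-o(\Psi)$.

*Proof.* **Step 1: the prior covariance.** Let $G'$ consist of the diffuse indices with $h_i\le1-\eta$. Restricting $\Phi$ to $G'$ costs at most $\sqrt k/n+O(\eta)\sum_ia_ih_i$, which is $o(\Psi)+O(\eta)\Psi$.

Write $Z'=Z_{G'}$. Let $\Xi$ have columns $U_iz_i$, $i\in G'$, with $U_i$ from Lemma 4(b). Then

$$Z'^\top\Pi Z'\succeq Z'^\top Z'-(1+\eta^2)\Xi^\top\Xi-(1+\eta^{-2})(Z'-\Xi)^\top(I-\Pi)(Z'-\Xi).$$

Given the tail, the columns of $\Xi$ are independent Gaussian vectors with bounded covariances. The entries of $Z'^\top Z'/N$ and $\Xi^\top\Xi/N$ therefore have conditional variance $O(1/N)$. Their fluctuations have expected nuclear norm $O(D^{3/2}/\sqrt N)=o(k)$. By Lemma 4(b),

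$$Z'^\top\Pi Z'/N\succeq\operatorname{diag}(1-h_i)-\eta^2I-\Delta',\qquad\Delta'\succeq0,\quad\mathbb E\operatorname{tr}\Delta'=o(k).$$

Only $o_P(k)$ eigenvalues of $\Delta'$ exceed $\eta^2$. So the left side dominates $(1-2\eta)\operatorname{diag}(1-h_i)$ up to a matrix of rank $o_P(k)$.

Let $Q$ be an orthonormal basis of the range of $\Pi$, and put

$$B=Q^\top Z'\operatorname{diag}(a_i)Z'^\top Q/N .$$

Since $f$ is increasing, concave and bounded by $1/n$, interlacing gives

$$\operatorname{tr}f(B)\ge\Phi-O(\eta)\Psi-o_P(\Psi).$$

The range of $\Pi$ is uniformly distributed and has dimension $o(n)$. Hence $N\|Q_{\mathcal L}\|^2\le(1+\eta)n$ with probability tending to one. Let $\mathcal E$ be the event, determined by $Z$, on which this holds and the $o_P(\Psi)$ term is at most $\eta\Psi$.

**Step 2: an idealized experiment.** Put $V=\Pi u$. Let $\mathbb P_0$ be the law under which the labels are $V_{\mathcal L}+\varepsilon_{\mathcal L}$ instead of $\mu_{\mathcal L}+\varepsilon_{\mathcal L}$.

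For the moment, drop the conditioning on $\Theta$, and reveal $Z$ and the coordinates of $\theta$ outside $G'$. Under $\mathbb P_0$, the posterior of $Q^\top V/\sqrt N$ is Gaussian. On $\mathcal E$ its covariance dominates $C_0=f(B)/(1+\eta)$, and $\operatorname{tr}C_0^2\le D/n^2$.

Laurent & Massart (2000, Lemma 1) show that

$$\mathbb P\Big(|\mathcal N(0,C_0)|^2\le\operatorname{tr}C_0-2\sqrt{x\operatorname{tr}C_0^2}\Big)\le e^{-x}.$$

By Anderson's inequality, a shift or a larger covariance can only reduce this probability. Let $\hat V$ be any function of $K$ and the labels, and put

$$\mathcal A=\{|\hat V-V|^2/N\le\Phi-C_2\eta\Psi\},$$

where $C_2=C_2(\Lambda)$ is large. Then $\mathbb P_0(\mathcal A\cap\mathcal E)\le2e^{-ck}$, with $c=c(\eta)>0$. The factor two restores the conditioning on $\Theta$.

Let $\mathcal E'=\{\mathbb P(\mathcal E\mid K,V)\ge1/2\}$. Its probability tends to one and is the same in both experiments. Under $\mathbb P_0$, the labels are independent of $Z$ given $(K,V)$. Hence

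$$\mathbb P_0(\mathcal A\cap\mathcal E')\le4e^{-ck}.$$

**Step 3: return to the true labels.** Let $\mathrm{KL}$ be the relative entropy of the true law of $(K,V,y_{\mathcal L})$ with respect to its law under $\mathbb P_0$.

Given $(K,V)$, we have $y_{\mathcal L}-V_{\mathcal L}=(\mu-V)_{\mathcal L}+\varepsilon_{\mathcal L}$. The log-density of this vector relative to the standard Gaussian has gradient $\mathbb E[(\mu-V)_{\mathcal L}\mid K,V,y_{\mathcal L}]$. The Gaussian logarithmic Sobolev inequality, Jensen's inequality and exchangeability of the rows give

$$\mathrm{KL}\le\frac12\mathbb E\big|\mathbb E[(\mu-V)_{\mathcal L}\mid\mathcal G]\big|^2=\frac n{2N}\mathbb E\big|\mathbb E[\mu^--\sqrt\tau\,\Pi\xi\mid\mathcal G]\big|^2=o(k).$$

The last step uses Lemma 6 and $\tau D=o(N\Psi)$. By data processing,

$$\mathbb P(\mathcal A\cap\mathcal E')\le\frac{\mathrm{KL}+\log2}{ck-\log4}\to0 .$$

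Thus $\mathbb E|\hat V-V|^2/N\ge\Phi-O(\eta)\Psi-o(\Psi)$. Since $\mathbb E|V-\mu^+|^2\le\tau D=o(N\Psi)$, the lemma follows. ∎

### E.5 Completing the proof of Theorem 1

The projector $\Pi$ is a function of the data, so the Bayes errors for $\mu^+$ and $\mu^-$ add. Lemmas 6 and 7 give

$$\mathcal M\ge\sum_{i\in G}a_ih_i+\Phi-O(\eta)\Psi-o(\Psi).$$

Combining this with (9), (10) and (11) yields $\liminf\mathcal R^*/\Psi\ge1-O(\eta)$. Letting $\eta\to0$ here and in Appendix D proves Theorem 1. ∎

## F Proofs of the corollaries

**Corollary 1.** For $i\in G$, the decay condition and (7) give

$$r_ih_i\le\frac{CD}{\eta^2N}\,r_i(s_{D+1}/s_i)^2=o(\Psi).$$

The weights attaining $\Psi_\infty$ are nonincreasing and satisfy $|t|^2\le k$, so $t_{D+1}\le\eta$ if $D<m$. Using them in the definition of $\Psi_G$ gives $\Psi_G\le(1+O(\eta))\Psi_\infty+o(\Psi)$. By (9) and $\Psi_\infty\le\Psi$, we get $\Psi\sim\Psi_\infty$. ∎

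**Corollary 2.** Assumption 1 holds with $\gamma_n=2/s_d$. Put $c=1/(N(s_d-1)^2)$. Keeping exactly the first $d$ components gives $\Psi\le d/n+B(m-d)c\to0$.

The optimal weights therefore satisfy $t_i\ge1-\sqrt{\Psi/B}=1-o(1)$ for $i\le d$. Since $(m-d)c<1$, some $\pi\in\mathcal F_d$ places mass $c$ on each $j>d$. Hence

$$\Psi\ge(1-o(1))\frac dn+(m-d)\frac{Bc}{1+nBc}.$$

As $nc\to0$, the two bounds agree, and Theorem 1 applies. ∎

**Corollary 3.** The function $\mathcal P$ is convex in $\sqrt\rho$, and $\min\mathcal P=\Psi_\infty$. A Riemann sum gives

$$\mathcal P(\rho)\sim\rho+C_{\alpha\nu}\,\rho^{-1/(\alpha\nu)}/n$$

for $\rho$ of order $\rho_n\asymp n^{-\alpha\nu/(\alpha\nu+1)}$. Thus $n\Psi\ge n\Psi_\infty\to\infty$. Keeping a large fixed number of components shows that $\Psi\to0$. So Theorem 1 and Lemma 1 apply.

Since $D=o(m)$ and $\alpha<1/2$, the sum $V$ is dominated by indices $j\gg D$. Uniformly for $i\le D/2$, this gives $\sum_{j>D}c_{ij}\sim V/(Ns_i^2)$.

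In particular $r_1h_1\sim V/N$. The weights (2) are at least $(1-\sqrt{\rho/r_i})_+$, so

$$\Psi_D\ge\min_{\rho\ge r_1h_1}\mathcal P(\rho)\sim\mathcal P(\max\{\rho_n,V/N\}).$$

Conversely, take $\rho=(1+\eta)\max\{\rho_n,V/N\}$. Only $O(n\rho_n)$ indices have $r_i>\rho$, and they lie below $D/2$ when $\eta$ is small. For these indices $r_ih_i\le s_i^{\nu-2}\rho$. So $\rho$ is feasible, and the weights (2) exceed $1-\sqrt{\rho/r_i}$ by at most $s_i^{\nu-2}$. These excesses sum to $o(n\rho_n)$, which gives $\Psi_D\le\mathcal P(\rho)+o(\rho_n)$.

Letting $\eta\to0$ proves the formula. The final equivalence holds because the displayed asymptotic form of $\mathcal P$ has a unique minimizer. ∎
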